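\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\head}[1]{\par\vspace{0.5cm}\noindent{\bf #1}\par\nopagebreak}
\newcommand{\done}{\hfill$\Box$}
\begin{document}

\title{Frequency Response of Affinely Uncertain Systems:\\ Sharp Kharitonov-Like Results}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\small

\begin{abstract}
We determine when the minimal real part of an uncertain frequency response is attained at a vertex. The transfer functions are proper and stable, with fixed order $n$, and their numerator and denominator depend affinely on the same interval parameters. For the whole frequency axis, we give an explicit condition on the perturbation directions under which the vertex result holds for all nominal systems and parameter boxes. For $n\ge4$ the condition is also necessary. It comes from a phase inequality for strictly positive real functions, and it admits directions that the usual convex direction tests exclude. On any other closed frequency set, and for $n\ge6$, such a universal vertex test at a given level is shown to be equivalent to pointwise concavity. For stable interval transfer functions, $\min\{3n-2,12\}$ prescribed vertices give the index of strict positive realness for each sign of the index. This number is optimal when all $2n+2$ coefficients are uncertain.
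\end{abstract}

\section{Introduction}

By Kharitonov's theorem \cite{khar}, four polynomials decide the Hurwitz stability of a real interval polynomial. Later work showed exactly how far this result reaches. Anderson, Jury and Mansour \cite{ajm} found how many of the four are needed in each order. When the coefficients are affinely dependent, the edge theorem \cite{bhh} reduces the problem to segments, and Rantzer \cite{ran} characterized by a phase condition the {\it convex directions}, along which the endpoints of a segment always suffice. An, Liu and Manton \cite{alm} gave directions of this kind for nested polynomial families.

For the real part of the frequency response, the known vertex results center on interval transfer functions, whose numerator and denominator vary independently. Sixteen vertices \cite{mk}, and in fact eight \cite{cdb,wh}, decide strict positive realness. Sixteen vertices cover the outer boundary of the Nyquist envelope of a stable family \cite{ht,tan}. Our starting point is the paper of Wang \cite{wang}. He proves that if the minimal real part over twelve prescribed vertices is positive, then it is the minimum over the family. This holds at one frequency, on a band, or on the whole axis. For stable denominators and the whole axis, he proves the same for a negative minimum with another set of twelve. If numerator and denominator share parameters, the edge theorem still applies (see \cite{wang2}), but it leaves a continuum of systems to check.

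This paper gives the counterparts of the theorems of \cite{ran} and \cite{ajm} for the minimal real part. We allow arbitrary affine dependence on interval parameters, with stable denominators of fixed order $n$. Theorem 1 characterizes, for $n\ge4$, the perturbation directions for which a given strict lower bound can always be verified at the vertices. Theorem 2 does this for $n\ge6$ on every smaller closed frequency set. Theorem 3 describes in closed form, for $n\ge4$, the directions for which the minimum over the whole axis is always attained at a vertex. All three conditions are sufficient in every order. Theorem 4 then gives vertex sets of order-independent size for families with shared interval polynomials. Theorem 5 returns to the setting of \cite{wang} on the whole axis. It lowers twelve to $1,4,7,10$ for $n=1,2,3,4$, and shows that these numbers, and twelve for $n\ge5$, are optimal.

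The main tool is Lemma 2, a phase inequality for strictly positive real functions. We derive it from Rantzer's inequality for Hurwitz polynomials, and we use it through the phase identity along a segment that appears in \cite{ran,wang}. The counterexamples that prove necessity are assembled from Brune's biquadratic minimum functions \cite{brune}.

\section{Preliminaries}

Polynomials are real unless a factor $j$ is displayed. In a statement made at a frequency $\omega$, the symbol $p$ stands for $p(j\omega)$, and $p'$ for $\frac{d}{d\omega}p(j\omega)$. Where $p\ne0$, put
\[
\tau_p=\Im\frac{p'}{p}=\frac{d}{d\omega}\arg p,\qquad \sigma_p=\frac12\sin(2\arg p).
\]
For $n\ge1$, let $H_n$ be the set of Hurwitz polynomials of degree $n$ with positive coefficients. Let $\Omega\subset[0,\infty)$ be closed and nonempty. For $f\in H_n$ and $\deg g\le n$, define the {\it index}
\[
\nu_\Omega(g,f)=\inf_{\omega\in\Omega}\Re\frac{g(j\omega)}{f(j\omega)} .
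\]
It is continuous in $(g,f)$. We write $\nu$ when $\Omega=[0,\infty)$, and denote by $SPR_n$ the set of pairs with $\nu(g,f)>0$.

A {\it stable family of order $n$} with {\it directions} $(a_i,b_i)$ is a family
\[
(g_q,f_q)=(g_*,f_*)+\sum_{i=1}^r q_i(a_i,b_i),\qquad q_i\in[q_i^-,q_i^+],
\]
in which all polynomials have degree at most $n$ and every $f_q$ is in $H_n$. Intervals may be single points. Let $\gamma_0$ be the minimum of $\nu_\Omega(g_q,f_q)$ over the vertices of the box, and $\gamma_1\le\gamma_0$ its minimum over the box.

Fix the directions, $n$ and $\Omega$. A level $\gamma\in\R$ is called {\it reliable} if
\[
\gamma_0>\gamma\ \Longrightarrow\ \gamma_1>\gamma
\]
for every stable family of order $n$ with these directions. Taking $\gamma=\gamma_1$ shows that $\gamma_1=\gamma_0$ holds for all these families if and only if all levels are reliable.

A direction $(a,b)$ is called {\it admissible} if it has the following property. At every $\omega>0$ where $R:=\Re(a\bar b)>0$, and for all real $(u,v)\ne(0,0)$, the polynomial $d=ua+jvb$ satisfies
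\begin{equation}\label{adm}
\omega\tau_d\ \le\ \left|\,|\sigma_d|-\frac{|uv|R}{|d|^2}\right| .
\end{equation}
Note that $R$ is the determinant of $a$ and $jb$ as vectors in $\R^2$. So at these frequencies $(u,v)\mapsto d$ is a linear bijection onto $\mathbb C$, and $d\neq0$.

\head{Lemma 1}
Let $h$ be Hurwitz of degree at least two, and let $p=(s-x)h$ with $x>0$. At every $\omega>0$,
\[
\omega\tau_h>|\sigma_h|,\qquad \omega\tau_p>-|\sigma_p| .
\]

Proof: The first inequality is Rantzer's \cite{ran}; we recall the argument. The quantity $\tau$ is additive over products, and $|\sigma|$ is subadditive over products and quotients. For $s\pm x$ we have $\omega\tau=\pm|\sigma|$. For $F=s^2+\alpha s+\beta$ with $\alpha,\beta>0$,
\begin{equation}\label{quad}
\omega\tau_F=\frac{\alpha\omega(\beta+\omega^2)}{|F|^2},\qquad
\sigma_F=\frac{\alpha\omega(\beta-\omega^2)}{|F|^2},
\end{equation}
so $\omega\tau_F>|\sigma_F|$. Up to a constant, $h$ is a product of one or more such quadratics and at most one Hurwitz linear factor. This gives the first inequality. It follows that $\omega\tau_p>|\sigma_h|-|\sigma_{s-x}|\ge-|\sigma_p|$. \done

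\head{Lemma 2}
Let $(g,f)\in SPR_n$. Then $g\in H_n$. If $n\ge2$, then for all real $(u,v)\ne(0,0)$ and all $\omega>0$, the polynomial $p=ug+jvf$ satisfies
\begin{equation}\label{phase}
\omega\tau_p\ >\ \left|\,|\sigma_p|-\frac{|uv|P}{|p|^2}\right| ,\qquad P:=\Re(g\bar f).
\end{equation}

Proof: The function $Z=g/f$ is analytic on the closed right half plane, including $\infty$. By the minimum principle, $\Re Z\ge\nu(g,f)>0$ there. Hence $g\in H_n$, and $(f,g)\in SPR_n$ as well. For $uv=0$, (\ref{phase}) is Lemma 1.

For real $c\ne0$, the polynomial $g+csf=(Z+cs)f$ has degree $n+1$ and no imaginary roots. If $c>0$, it is Hurwitz. For $c<0$, the number of its roots in the right half plane does not depend on $c$. This number is at most one, because the roots tend to those of $sf$ as $c\to-\infty$. Also $Z(x)+cx$ changes sign on $x>0$. So for $c<0$ the polynomial has one positive root and $n$ stable roots. The same statements hold for $f+csg$.

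Now let $uv\ne0$. By homogeneity take $p=g+jtf$, $t\ne0$. Fix $\omega_0>0$ and form the real polynomials
\[
h_1=g+\frac{t}{\omega_0}sf,\qquad h_2=sg-t\omega_0f .
\]
At $\omega_0$ we have
\[
h_1=p,\quad h_1'=p'+\frac{jt}{\omega_0}f,\qquad h_2=j\omega_0p,\quad h_2'=j\omega_0p'+jg .
\]
Since $\Re(f\bar p)=P$ and $\Im(g\bar p)=-tP$, this gives
\[
|\sigma_{h_1}|=|\sigma_{h_2}|=|\sigma_p|,\qquad
\omega_0\tau_{h_1}=\omega_0\tau_p+\frac{tP}{|p|^2},\qquad
\omega_0\tau_{h_2}=\omega_0\tau_p-\frac{tP}{|p|^2}.
\]
If $t>0$, then $h_1$ is Hurwitz and $h_2$ has exactly one unstable root. If $t<0$, the roles are exchanged. In both cases Lemma 1 yields
\[
\omega_0\tau_p+\frac{|t|P}{|p|^2}>|\sigma_p|,\qquad
\omega_0\tau_p-\frac{|t|P}{|p|^2}>-|\sigma_p| .
\]
Together these are (\ref{phase}). \done

\vspace{0.3cm}
The remaining lemmas serve the necessity proofs. The first records the properties of a normalized biquadratic minimum function \cite{brune}.

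\head{Lemma 3}
For $\alpha,\beta>0$, let
\[
F=s^2+\alpha s+\beta,\qquad
B=\frac{\alpha\beta s^2+(\beta-1)^2s+\alpha}{(\beta+1)F},\qquad
\xi=\frac{\beta-1}{\beta+1}.
\]
Then
\begin{equation}\label{reB}
\Re B=\frac{\alpha\beta}{\beta+1}\,\frac{(\omega^2-1)^2}{|F|^2},
\end{equation}
and at $\omega=1$
\begin{equation}\label{jetB}
B=j\xi,\qquad B'=j,\qquad \xi\tau_F=\sigma_F,\qquad \tfrac12(\Re B)''=(1-\xi^2)\tau_F .
\end{equation}
The number $\xi\in(-1,1)$ and the angle $\theta=\arg F(j)\in(0,\pi)$ can be prescribed whenever $\xi\sin2\theta>0$, and $\alpha,\beta$ depend continuously on them.

Proof: Let $N$ be the numerator of $B$. Expanding gives $\Re(N\bar F)=\alpha\beta(\omega^2-1)^2$. At $\omega=1$ we have $N=j(\beta-1)F$ and $N'-j(\beta-1)F'=j(\beta+1)F$. These identities and (\ref{quad}) give (\ref{reB}) and (\ref{jetB}). For the last assertion take $\beta=(1+\xi)/(1-\xi)$ and $\alpha=(\beta-1)\tan\theta$. \done

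\head{Lemma 4}
Let $1\in\Omega$, $\rho>0$ and $t,\delta,\phi\in\R$, with $\sin2\phi\ne0$. Assume one of the following:

(i) $n\ge4$ and $\delta>\bigl|\frac12|\sin2\phi|-|t|/\rho\bigr|$;

(ii) $n\ge6$ and $\Omega\ne[0,\infty)$.

\noindent Then there are $f\in H_n$, $g$ of degree at most $n$, and $c>0$ such that $Z=g/f$ satisfies
\begin{equation}\label{lower}
\Re Z\ge c\,w(\omega)\ \mbox{ on }\Omega,\qquad w(\omega):=\frac{(\omega^2-1)^2}{(\omega^2+1)^2}.
\end{equation}
Moreover, at $\omega=1$ we have $\arg f\equiv\phi\pmod\pi$, $Z=jt$ and $Z'=jm$ with $m$ real, and $\kappa:=\frac12(\Re Z)''$ satisfies
\begin{equation}\label{curv}
4\kappa/\rho>(\tau_f-\delta+m/\rho)^2 .
\end{equation}

Proof: We first fix some constants. Choose $\eta\in\{0,\pi/2\}$ and $\theta\in(0,\pi)$ with $\theta+\eta\equiv\phi\pmod\pi$, so that $\sigma:=\frac12\sin2\theta$ satisfies $t\sigma\ge0$. This is possible because the two values of $\eta$ give opposite values of $\sigma$. Then $\sigma\neq0$ and
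\[
|t/\rho-\sigma|=\bigl|\tfrac12|\sin2\phi|-|t|/\rho\bigr| .
\]
In case (i), put $M=\xi_2=0$. In case (ii), choose $\omega_2>0$ outside $\Omega$, put $\xi_2=(\omega_2^2-1)/(\omega_2^2+1)$, and let $M>0$. Write
\[
t-\rho\sigma+M\xi_2=\iota m_1,\qquad m_1\ge0,\quad\iota=\pm1,
\]
and put $D=\delta-(m_1-M)/\rho$. In case (i), $D>0$ by assumption. In case (ii), since $|\xi_2|<1$, we can fix $M$ so large that $D>0$. Now fix $T>|\sigma|$ so large that
\begin{equation}\label{T}
4(T^2-\sigma^2)>(2T-D)^2 .
\end{equation}

For small $\varepsilon>0$ we define functions $B_i$, with quadratics $F_i$, by Lemma 3. Phases and their derivatives are taken at $\omega=1$, and limits refer to $\varepsilon\to0$.

For $B_1$, take $\xi_1=\iota(1-\varepsilon)$. Take the angle $\iota\varepsilon$ modulo $\pi$ if $\eta=0$, and the angle $\pi/2-\iota\varepsilon$ if $\eta=\pi/2$. Then $\arg F_1\to\eta$ modulo $\pi$, and $\tau_{F_1}\to0$ by (\ref{jetB}).

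For $B_2$, in case (ii) take $\alpha=\varepsilon$ and $\beta=\omega_2^2\ne1$. Then $\arg F_2\to0$ modulo $\pi$, and $\tau_{F_2}\to0$. In case (i) put $B_2=0$ and $F_2=1$.

Let $h=F_1F_2(1+\varepsilon s)^l$, where $l\ge0$ makes $\deg h=n-2$. For $B_0$, take $\xi_0=\sigma/T$ and the angle $\phi-\arg h$ modulo $\pi$. This angle tends to $\theta$, so the choice is allowed for small $\varepsilon$. The polynomial $F_0$ tends to a Hurwitz quadratic, and $\tau_{F_0}\to T$. Finally set
\[
m_0=\frac{t-m_1\xi_1+M\xi_2}{\xi_0},\qquad
Z=m_0B_0+m_1B_1-MB_2,\qquad f=F_0h,\qquad g=Zf .
\]
At $\omega=1$ we have exactly $\arg f\equiv\phi$, $Z=jt$ and $Z'=j(m_0+m_1-M)$. Since $m_0\to\rho T$ and $\tau_h\to0$, (\ref{jetB}) gives
\[
\kappa\to\rho(T^2-\sigma^2),\qquad \tau_f-\delta+m/\rho\to2T-D .
\]
So (\ref{T}) implies (\ref{curv}) for small $\varepsilon$.

By (\ref{reB}), $\Re B_1\ge0$, and $m_0\Re B_0\ge c_0w$ with $c_0>0$ independent of small $\varepsilon$. In case (ii), because $\Omega$ is closed, $|F_2|\ge|\omega_2^2-\omega^2|\ge c_2(1+\omega^2)$ on $\Omega$ for some $c_2>0$. Thus $\Re B_2\le\varepsilon w/c_2^2$ on $\Omega$, and (\ref{lower}) holds for small $\varepsilon$. \done

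\head{Lemma 5}
Let $a,b$ have degree at most $n$, and let $R=\Re(a\bar b)>0$ at some $\omega_0\in\Omega$, $\omega_0>0$. Assume one of the following:

(i) $n\ge4$, and (\ref{adm}) fails at $\omega_0$ for some $(u,v)$;

(ii) $n\ge6$ and $\Omega\ne[0,\infty)$.

\noindent Then some stable family of order $n$ with the single direction $(a,b)$ has $\gamma_1=0<\gamma_0$.

Proof: Rescaling $s$ preserves (\ref{adm}), so let $\omega_0=1$. Choose $t\in\R$ so that $d=a-jtb$ has $\sigma_d\ne0$ at $\omega=1$. In case (i) require also that $d$ violate (\ref{adm}); this is possible because the violating $(u,v)$ form an open cone. Apply Lemma 4 with this $t$ and the values at $\omega=1$ of
\[
\rho=|d|^2/R,\qquad\delta=\tau_d,\qquad\phi=\arg d+\pi/2 .
\]
For the resulting pair $(g,f)$, consider
\[
P(\lambda,\omega)=\Re\bigl[(g+\lambda a)\overline{(f+\lambda b)}\bigr]
=|f|^2\Re Z+\lambda L+\lambda^2R,\qquad L=\Re[(a+\bar Zb)\bar f\,].
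\]

At $\omega=1$, the choice of $\phi$ gives $d\bar f=jW$, with $W$ real and $W^2=\rho R|f|^2$. Hence $L(1)=0$. Since $R=\Re(d\bar b)$, we also have $R|f|^2=W\Im(b\bar f)$, that is, $\Im(b\bar f)=W/\rho$. Therefore
\[
L'(1)=\Re\bigl[(d\bar f)'-jmb\bar f\,\bigr]=W(\tau_f-\delta+m/\rho).
\]
So $P$ and its gradient vanish at $(0,1)$. With $x=\omega-1$, its quadratic part there is
\[
\kappa|f|^2x^2+W(\tau_f-\delta+m/\rho)\lambda x+R\lambda^2,
\]
which is positive definite by (\ref{curv}). Thus there is $\eta>0$ such that $P>0$ for $|\lambda|,|x|\le\eta$, except at $\lambda=x=0$.

For $\omega\in\Omega$ with $|x|\ge\eta$, and $|\lambda|\le1$, (\ref{lower}) and the degree bounds give
\[
P\ge(c_1-C|\lambda|)(1+\omega^2)^n
\]
with positive constants $c_1,C$. Also $f+\lambda b\in H_n$ for small $|\lambda|$. Hence the index of $(g+\lambda a,f+\lambda b)$ is positive for small $\lambda\ne0$, and it is zero for $\lambda=0$. A short interval centered at $\lambda=0$ gives the family. \done

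\vspace{0.3cm}
Subtracting a small multiple of $f$ from $g$ turns this example into one with $\gamma_1<0<\gamma_0$. These strict inequalities survive if further parameters vary over short intervals.

\section{Vertex Criteria for Strict Positive Realness}

Throughout this section, the directions $(a_i,b_i)$ have degree at most $n$.

\head{Theorem 1}
Let $\Omega=[0,\infty)$ and $n\ge4$. A level $\gamma$ is reliable if and only if every direction $(a_i-\gamma b_i,\,b_i)$ is admissible. Sufficiency holds for all $n\ge1$.

Proof: Replacing $g_q$ by $g_q-\gamma f_q$, we may assume $\gamma=0$.

Necessity: Apply Lemma 5(i) to a direction that is not admissible, and keep the other parameters at zero.

Sufficiency: Let $(a,b)$ be admissible, let $(g_\lambda,f_\lambda)=(g_0,f_0)+\lambda(a,b)$, and suppose that this pair is in $SPR_n$ for $\lambda=0,1$. We show that it is in $SPR_n$ for all $\lambda\in[0,1]$. The theorem then follows by freeing one parameter at a time.

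By Lemma 2, $g_\lambda$ and $f_\lambda$ have degree $n$ and positive coefficients. Thus $g_\lambda/f_\lambda$ is positive at $0$ and at $\infty$. It suffices to prove that $P_\lambda=\Re(g_\lambda\bar f_\lambda)$ does not vanish for $\omega>0$. Indeed, no $f_\lambda$ then has an imaginary root, so $f_\lambda\in H_n$ by continuity, and the index is positive. For $n=1$, $P_\lambda$ is a polynomial in $\omega^2$ with positive coefficients. So let $n\ge2$.

Suppose that $P_\lambda=0$ for some $\lambda\in(0,1)$ and $\omega>0$. As a polynomial in $\lambda$, $P_\lambda$ is quadratic with leading coefficient $R=\Re(a\bar b)$. Hence $(1-\lambda)P_0+\lambda P_1=\lambda(1-\lambda)R$, or
\begin{equation}\label{R}
R=\frac{P_0}{\lambda}+\frac{P_1}{1-\lambda}>0 .
\end{equation}
Since $P_\lambda=0$, there is a real $(u,v)\ne(0,0)$ with $ug_\lambda+jvf_\lambda=0$ at $\omega$. Put $p_k=ug_k+jvf_k$ for $k=0,1$, and $d=p_1-p_0=ua+jvb$. At $\omega$,
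\[
p_0=-\lambda d,\qquad p_1=(1-\lambda)d .
\]
Thus $\sigma_{p_0}=\sigma_{p_1}=\sigma_d$. From $d'=p_1'-p_0'$ and (\ref{R}) we get
\[
\tau_d=\lambda\tau_{p_0}+(1-\lambda)\tau_{p_1},\qquad
\frac{R}{|d|^2}=\lambda\frac{P_0}{|p_0|^2}+(1-\lambda)\frac{P_1}{|p_1|^2}.
\]
The two averages have the same weights. So Lemma 2, applied to $p_0$ and $p_1$, and the triangle inequality give
\[
\omega\tau_d>\left|\,|\sigma_d|-\frac{|uv|R}{|d|^2}\right| ,
\]
contrary to (\ref{adm}). \done

\vspace{0.3cm}
The sufficiency proof uses stability of the denominators only at the vertices. It does use the bound at all frequencies, and the next theorem shows that this is unavoidable.

\head{Theorem 2}
Let $\Omega\ne[0,\infty)$ be closed and nonempty, and let $n\ge6$. A level $\gamma$ is reliable if and only if
\begin{equation}\label{conc}
\Re(a_i\bar b_i)\le\gamma|b_i|^2\qquad\mbox{for all $i$ and all }\omega\in\Omega\setminus\{0\}.
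\end{equation}
Sufficiency holds for all $n\ge1$.

Proof: Again let $\gamma=0$.

Necessity: This is Lemma 5(ii).

Sufficiency: This is the standard concavity argument. Let $\gamma_0>0$. For $\omega\in\Omega\setminus\{0\}$, (\ref{conc}) says that $\Re(g_q\bar f_q)$ is concave in each $q_i$. It is therefore at least $\gamma_0\min_{\hat q}|f_{\hat q}|^2$, where $\hat q$ runs over the vertices. All denominators are in $H_n$, so the ratios $|f_{\hat q}|/|f_q|$ have a positive lower bound independent of $q$ and $\omega$. If $0\in\Omega$, then $g_q(0)$ is affine in $q$ and positive at the vertices, and $f_q(0)>0$. Hence $\gamma_1>0$. \done

\vspace{0.3cm}
An interval transfer function has the directions $(s^k,0)$ and $(0,s^k)$. They satisfy (\ref{conc}) for all $\gamma\ge0$, so $\gamma_0>0$ implies $\gamma_1=\gamma_0$, as in \cite[Theorem 1 and Corollary 1b]{wang}. If $\Omega$ contains a positive frequency, $(0,s^k)$ violates (\ref{conc}) for every $\gamma<0$. So the positivity assumption in those results cannot be removed, even if only an arbitrarily short frequency interval is left out.

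We now return to the whole axis and eliminate $u$, $v$ and $\gamma$ from the criterion.

\head{Theorem 3}
Let $\Omega=[0,\infty)$ and $n\ge4$. The equality $\gamma_1=\gamma_0$ holds for all stable families of order $n$ with given directions if and only if each direction $(a,b)$ has the following property. At every $\omega>0$ with $b\ne0$,
\begin{equation}\label{all}
\Bigl(\Re\frac ab\Bigr)'=0,\qquad \tau_b\le0,\qquad
\mu'\le|\mu|\min\Bigl\{\frac1\omega,\frac{|\tau_b|}{A}\Bigr\},
\end{equation}
where $\mu=\Im(a/b)$ and $A=\max\{|\Re b|,|\Im b|\}/|b|$. Sufficiency holds for all $n\ge1$.

Proof: By Theorem 1, we must show that (\ref{all}) is equivalent to the admissibility of $(a-\gamma b,b)$ for all $\gamma$. Frequencies with $b=0$ impose no condition. Fix another $\omega>0$, and put $z=a/b$ and $\phi=\arg b$. By homogeneity and continuity it is enough to take $(u,v)=(1,-t)$. At $\omega$ we then have
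\[
d=b\zeta,\qquad \zeta=z-\gamma-jt,\qquad R=|b|^2\Re\zeta .
\]
As $\gamma,t$ vary subject to $R>0$, the number $\zeta=\varrho e^{j\chi}$ runs over all $\varrho>0$, $|\chi|<\pi/2$, and $t=\mu-\varrho\sin\chi$. Put $y=\varrho^{-1}\cos\chi$. Then $tR/|d|^2=\mu y-\frac12\sin2\chi$. Since $\bigl||x_1|-|x_2|\bigr|=\min_\pm|x_1\pm x_2|$ for real $x_1,x_2$, condition (\ref{adm}) reads
\begin{equation}\label{polar}
\omega\Bigl(\tau_b+\frac{\Im(z'e^{-j\chi})}{\varrho}\Bigr)\le
\min_\pm\Bigl|\mu y-\frac{\sin2\chi\pm\sin(2\phi+2\chi)}{2}\Bigr| .
\end{equation}
Multiplying by $\varrho$ and letting $\varrho\to0$ gives $\omega\Im(z'e^{-j\chi})\le|\mu|\cos\chi$. Letting $\chi\to\pm\pi/2$ shows that $\Re z'=0$ is necessary.

Assume now that $z'=j\mu'$. The left side of (\ref{polar}) becomes $\omega(\tau_b+\mu'y)$, and $y>0$ and $\chi$ can be chosen independently. The two fractions on the right are
\[
\cos\phi\,\sin(2\chi+\phi)\qquad\mbox{and}\qquad-\sin\phi\,\cos(2\chi+\phi).
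\]
The union of their ranges has closure $[-A,A]$. So (\ref{polar}) holds for all $\varrho,\chi$ if and only if
\[
\omega(\tau_b+\mu'y)\le\max\{0,|\mu|y-A\}\qquad\mbox{for all }y>0 .
\]
If $\mu=0$, this means $\tau_b\le0$ and $\mu'\le0$. If $\mu\ne0$, it is enough to compare the two sides at $y=0$ and $y=A/|\mu|$, and their slopes at infinity. This gives $\tau_b\le0$, $\mu'\le|\mu||\tau_b|/A$ and $\mu'\le|\mu|/\omega$. In both cases we obtain (\ref{all}). \done

\head{Example 1}
The directions $(s^k,0)$ and $(0,s^k)$ satisfy (\ref{all}). Suppose instead that one parameter enters both a numerator and a denominator coefficient, so that $(a,b)=(s^k,s^l)$. Then $\tau_b=0$, and (\ref{all}) holds exactly when $k=l$ or $|k-l|\equiv3\pmod4$. The direction $(0,1+s)$ violates (\ref{all}), although $1+s$ is a convex direction for stability.

\head{Example 2}
Let
\[
a=-s(1-s)(4-s^2),\qquad b=(1-s)(1-4s^2).
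\]
Then $\Re(a/b)=0$, $\tau_b=-1/(1+\omega^2)$ and $\mu=-\omega(4+\omega^2)/(1+4\omega^2)$. The last inequality of (\ref{all}), multiplied by $\omega/|\mu|$, is
\[
\frac{30}{17+4(\omega^2+\omega^{-2})}-1\le\frac{\min\{1,\omega\}}{\sqrt{1+\omega^2}} .
\]
The left side is negative unless $1/2<\omega<2$. On that interval it is at most $1/5$, and the right side is at least $1/\sqrt5$. Thus $\gamma_1=\gamma_0$ for every stable family with this direction.

The convex direction tests of \cite{ran}, namely $\tau_d\le0$ for complex and $\omega\tau_d\le|\sigma_d|$ for real polynomials, do not give this conclusion. Take $\gamma=-1/5$ and $\omega=1$. The test polynomial $g-\gamma f+jf$ has direction $d=a-\gamma b+jb$, with $\tau_d=1/2>0$. Its real counterpart $g-\gamma f+sf$ has direction $d=a-\gamma b+sb$, with $\tau_d=11/2>1/2=|\sigma_d|$.

\section{Extensions and Applications}

In this section $\Omega=[0,\infty)$.

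\subsection{Shared Interval Polynomials}

Let $K$ be an interval polynomial. We number its Kharitonov polynomials cyclically, with superscripts modulo 4. Starting from the constant term, they use the lower and upper coefficient bounds in the periodic patterns
\[
p^{(1)}:(-,-,+,+),\quad p^{(2)}:(+,-,-,+),\quad p^{(3)}:(+,+,-,-),\quad p^{(4)}:(-,+,+,-).
\]
For $\omega\ge0$ the value set $K(j\omega)$ is a rectangle with sides parallel to the axes. These four polynomials give its lower left, lower right, upper right and upper left corners.

\head{Theorem 4}
Let $K_1,\dots,K_r$ be interval polynomials, and consider
\[
g=g_*+\sum_{i=1}^ra_ip_i,\qquad f=f_*+\sum_{i=1}^rb_ip_i,\qquad p_i\in K_i .
\]
Assume that all terms have degree at most $n$, that every $f$ is in $H_n$, and that each $(a_i,b_i)$ satisfies (\ref{all}). Then the minimum of $\nu(g,f)$ is attained at one of the $4^r$ members in which each $p_i$ is a Kharitonov polynomial of $K_i$.

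Proof: The polynomials
\[
p_i^{(1)}+\lambda_1(p_i^{(2)}-p_i^{(1)})+\lambda_2(p_i^{(4)}-p_i^{(1)}),\qquad\lambda_1,\lambda_2\in[0,1],
\]
lie in $K_i$ and fill $K_i(j\omega)$ at every frequency. Restricting $p_i$ to them does not change the minimal index. The restricted family has the stated vertices, and its directions are $(ea_i,eb_i)$ with $e$ even or odd. Where $e(j\omega)\ne0$, this factor changes none of $a_i/b_i$, $\tau_{b_i}$ and $A$. So Theorem 3 applies. \done

\vspace{0.3cm}
For $n\ge4$, the condition (\ref{all}) cannot be weakened here: take intervals of constants for the $K_i$ and use Theorem 3.

\subsection{Smallest Vertex Sets for Interval Transfer Functions}

Let $K_g$ be an interval polynomial of degree at most $n$, and let $K_f\subset H_n$ be another interval polynomial. Define sets of pairs, with both entries taken modulo 4, by
\begin{align*}
J_n^0&=\{(i,i+1),\ (i+1,i):1\le i\le n-1\},\\
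J_n^-&=J_n^0\cup\{(i,i):1\le i\le n\},\\
J_n^+&=J_n^0\cup\{(i,i+2):1\le i\le n\}.
\end{align*}
Each of $J_n^-$ and $J_n^+$ has $\min\{3n-2,12\}$ elements. For $n\ge5$ they correspond to the sets $I_3$ and $I_1$ of \cite{wang}. Let $\gamma_1$ be the minimal index over $K_g\times K_f$, and put
\[
\gamma^\pm=\min\{\nu(g^{(i)},f^{(k)}):(i,k)\in J_n^\pm\}.
\]

\head{Theorem 5}
\noindent 1) If $\gamma^-\le0$, then $\gamma_1=\gamma^-$.

\noindent 2) If $\gamma^->0$, then $\gamma_1=\gamma^+>0$.

\noindent 3) Let $n\ge2$ and $(i,k)\in J_n^-$. There is a family with $2n+2$ coefficient intervals of positive length and $\gamma_1<0$, in which $(g^{(i)},f^{(k)})$ is the only vertex of the coefficient box that attains $\gamma_1$. The same holds for $J_n^+$ with $\gamma_1>0$.

Proof of 1) and 2): It suffices to show that $\gamma_1\le0$ implies $\gamma_1=\gamma^-$, and that $\gamma_1>0$ implies $\gamma_1=\gamma^+$. All three numbers are continuous in the interval bounds. If $\gamma_1=0$ is attained at $(g,f)$, then translating $K_g$ by $-\varepsilon f$ makes $\gamma_1$ negative. So we may assume that $\gamma:=\gamma_1\ne0$. After a small enlargement, we may also assume that all $2n+2$ intervals have positive length.

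By Theorem 4, $\gamma$ is attained by a pair $(g,f)$ of Kharitonov polynomials at some $\omega\in[0,\infty]$. If $\omega=0$ or $\infty$, then $\gamma$ is the least ratio of the coefficients of $s^0$ or of $s^n$. This ratio uses the lower bound in the numerator. In the denominator it uses the lower bound if $\gamma<0$ and the upper bound if $\gamma>0$. So it is attained at $(1,1)$ or $(n,n)$ if $\gamma<0$, and at $(1,3)$ or $(n,n+2)$ if $\gamma>0$.

Now let $0<\omega<\infty$, and write $g/f=\gamma+jt$ there. Let $\phi\in(0,n\pi/2)$ be the phase of $f$, continued from $\omega=0$. For $\varepsilon>0$, Lemma 2 gives $g-(\gamma-\varepsilon)f\in H_n$. The phase of this polynomial at $\omega$ is $\phi+\arctan(t/\varepsilon)$, which therefore also lies in $(0,n\pi/2)$. Letting $\varepsilon\to0$, we find
\begin{equation}\label{range}
t>0\ \Rightarrow\ \phi\le(n-1)\pi/2,\qquad t<0\ \Rightarrow\ \phi\ge\pi/2 .
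\end{equation}

For an integer $i$, let $C_i=[(i-1)\pi/2,\,i\pi/2]$. For $e\ne0$, the corner $p^{(i)}$ of a nondegenerate rectangle minimizes $\Re(p\bar e)$ exactly when $\arg e\in C_i$ modulo $2\pi$. Hence we may replace $g$ by $g^{(i)}$ for any $i$ with $\phi\in C_i$.

The derivative of $\Re(g/f)$ with respect to $f$ in the direction $\tilde f$ is
\[
\Re(\tilde f\bar e)/|f|^2,\qquad e:=(-\gamma+jt)f\ne0 .
\]
Since $f$ minimizes $\Re(g/f)$ on a convex set, it also minimizes this linear form there. So for any chosen argument $\psi$ of $e$, there is an integer $k$ with $f=f^{(k)}$ and $\psi\in C_k$. It remains to choose $i$.

If $\gamma<0$, take $\psi=\phi+\arctan(t/|\gamma|)$. By (\ref{range}), $\psi\in(0,n\pi/2)$, and $|\psi-\phi|<\pi/2$. For any $i$ with $\phi\in C_i$, it follows that $1\le i,k\le n$ and $|i-k|\le1$. Thus $(i,k)\in J_n^-$.

If $\gamma>0$, there are three cases.
\begin{itemize}
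\item For $t>0$, (\ref{range}) allows $\phi\in C_i$ with $1\le i\le n-1$. Taking $\psi\in(\phi+\pi/2,\phi+\pi)$ gives $k\in\{i+1,i+2\}$.
\item For $t<0$, (\ref{range}) allows $\phi\in C_i$ with $2\le i\le n$. Taking $\psi\in(\phi-\pi,\phi-\pi/2)$ gives $k\in\{i-2,i-1\}$.
\item For $t=0$, take $\psi=\phi+\pi$ and $i=k-2$. Then $\phi\in C_i$, so $1\le i\le n$.
\end{itemize}
In each case $(i,k)\in J_n^+$.

\vspace{0.2cm}
\noindent Proof of 3): With $B,F$ from Lemma 3, and $x,m>0$, $\gamma\ne0$, take the nominal pair
\[
f=(s+x)^{n-2}F,\qquad g=(\gamma+mB)f .
\]
By (\ref{reB}), the minimum of $\Re(g/f)$ on $[0,\infty]$ is $\gamma$, and it is attained only at $\omega=1$. There $g/f=\gamma+jt$ with $t=m\xi$. By Lemma 3, we can obtain any $t>0$ together with any phase $\phi\in(0,(n-1)\pi/2)$ of $f$. We can also obtain any $t<0$ together with any $\phi\in(\pi/2,n\pi/2)$.

Let $\phi$ be the midpoint of $C_i$, where $1\le i\le n$. Then $t>0$ is available if $i\le n-1$, and $t<0$ is available if $i\ge2$. For small $|t|$, the argument of $e=(-\gamma+jt)f$ is interior to $C_i$ if $\gamma<0$, and to $C_{i+2}$ if $\gamma>0$. For large $|t|$, it is interior to $C_{i+1}$ if $t>0$, and to $C_{i-1}$ if $t<0$. So for the given pair $(i,k)$ and sign of $\gamma$, we can make $\arg f$ interior to $C_i$ and $\arg e$ interior to $C_k$, modulo $2\pi$.

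Let each coefficient vary by $\pm\varepsilon$. The vertices are $(g+\varepsilon\tilde g,f+\varepsilon\tilde f)$, where $\tilde g,\tilde f$ have coefficients $\pm1$. For a smoothly perturbed function on a compact set with a unique minimizer, the derivative of the minimum is the derivative at that minimizer \cite{dan}. Hence the index of such a vertex is
\[
\gamma+\varepsilon\,\frac{\Re(\tilde g\bar f)+\Re(\tilde f\bar e)}{|f|^2}\bigg|_{\omega=1}+o(\varepsilon).
\]
Neither $f(j)$ nor $e$ lies on a coordinate axis, so every coefficient enters the linear term with a nonzero factor. That term therefore has a unique minimizing vertex, namely $(g^{(i)},f^{(k)})$. For small $\varepsilon$, this vertex alone has the least index among the vertices. That index has the sign of $\gamma$, and it equals $\gamma_1$ by Theorem 4. \done

\subsection{Worst-Case $H_\infty$ Norm}

\head{Theorem 6}
Fix $\gamma>0$, $n\ge4$, and directions $(a_i,b_i)$ of degree at most $n$. The bound $\|g_q/f_q\|_\infty<\gamma$ passes from the vertices to the whole box, for every stable family of order $n$ with these directions, if and only if every $(\gamma b_i+a_i,\,\gamma b_i-a_i)$ is admissible. Sufficiency holds for all $n\ge1$.

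Proof: By the Cayley transform and the maximum principle, the linear bijection $(g,f)\mapsto(\gamma f+g,\gamma f-g)$ maps the pairs with $f\in H_n$ and $\|g/f\|_\infty<\gamma$ onto $SPR_n$.

Necessity: If a transformed direction is not admissible, Lemma 5(i) gives a segment of pairs $(\hat g,\hat f)$ with nonnegative index, whose endpoints are in $SPR_n$ and whose midpoint is not. By Lemma 2, $\hat g+\hat f\in H_n$ along the segment. Its preimage is therefore a stable family, and the bound holds at its vertices but not at its midpoint.

Sufficiency: The proof of Theorem 1 shows that $SPR_n$ is convex along admissible directions. Apply this to one parameter at a time. \done

\section{Conclusions}

For stable families with affine interval parameters, we have characterized the perturbation directions that guarantee a vertex result for the minimal real part of the frequency response. On the whole axis, and for $n\ge4$, the criterion is the phase condition (\ref{adm}) at a given level, and (\ref{all}) at all levels together. On any smaller closed frequency set, and for $n\ge6$, it is the concavity condition (\ref{conc}). For interval transfer functions with all coefficients uncertain, the smallest prescribed vertex set for either sign of the index has $\min\{3n-2,12\}$ members.

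The necessity statements concern tests that are valid for all nominal systems, including biproper ones. A particular family may attain its minimum at a vertex without meeting the conditions. Below the stated orders the conditions remain sufficient, and we have not determined the exact criteria there.

\end{document}
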